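# Dispatching around stragglers: the limiting runtime of overlapped decentralized training with known mini-batch durations

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping communication with computation makes decentralized training less sensitive to stragglers than All-Reduce. This paper determines how far that advantage can be pushed in the runtime model of Wang, Zhang, Wu and Johansson by choosing which worker runs which mini-batch. We assume that training is computation-bound and that mini-batch durations are i.i.d., bounded and known before they run. Let $m$ be the mean duration, $p_+$ the largest possible duration, and $c$ the time to communicate and update one bucket.

On the complete topology, the usual duration-blind assignment has a per-iteration runtime that tends to $p_+$ as the number $N$ of workers grows. For every unimodal duration density, we prove that the optimal limit is $\max\{m,(p_++c)/2\}$ and that online rules attain it. When the first term is strictly larger, the optimal straggler overhead is either zero or $e^{-\Theta(N)}$. For general distributions the formula holds within a factor $4/3$, which is sharp. On rings and hypercubes the optimal limit is always $m$.

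## 1 Introduction

In data-parallel training on text or video, mini-batches differ in length and therefore in computation time. All-Reduce training waits for the longest one in every iteration. Wang et al. [1] identify resilience to this variation as one of three sources of speedup for decentralized training. In their scheme, a worker needs its neighbors' parameters only one iteration after they are produced. They describe the resulting timeline by a runtime model, which they solve for deterministic workloads and simulate for random ones.

In that model, computation times are drawn independently for each worker. However, the variation caused by sequence lengths is predictable, because the data loader knows the shape of every mini-batch. It can therefore choose which worker receives which mini-batch of the current global batch. We call this choice *dispatch*. It drops no samples, splits no mini-batch and leaves every global batch unchanged.

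Dispatch cannot help All-Reduce, since it does not change the longest duration. In the overlapped scheme, a long mini-batch can go to a worker that is running early. We determine how much this gains, for computation-bound training with known, bounded, i.i.d. durations. Our contributions are as follows.

1. We bound the optimal runtime on the complete topology from both sides, for every $N$. We also show that duration-blind dispatch loses all of its straggler resilience on this topology as $N\to\infty$ (Theorem 3.1).
2. For a class of workloads that contains all unimodal densities, we find the exact optimal limit on the complete topology. Below an explicit threshold, the optimal overhead is zero or decays exponentially in $N$. The upper bounds use online rules, and the lower bounds hold even for rules that know the whole future (Theorem 4.1).
3. For general workloads in the scheme of [1], we show that the same formula holds within a sharp factor $4/3$ (Theorem 5.1). On ring and hypercube topologies, the optimal overhead tends to zero without any assumption on the shape of the distribution (Theorem 5.2).

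### 1.1 Related Work

**Local synchronization.** Lipman and Stout [2] and Vishnoi [3] analyze the delay caused by waiting for neighbors when task times are random. Bounded staleness [4] and overlapped gossip [5] relax this waiting. As in [1], task times are treated as given to the workers. We are not aware of an earlier characterization of the optimal runtime when the tasks of each round may be permuted.

**Workload balancing.** Training systems reduce stragglers by dropping computation [6] or by regrouping samples into mini-batches of similar cost [7, 8]. We keep the mini-batches intact. Permuting each round's jobs to balance only the total loads is the classical crew scheduling problem [9, 10], from which we take the sorted matching of Lemma 3. Our problem also constrains the loads after every round.

**Orderings with small partial sums.** A zero-sum list can be ordered so that its partial sums vary by at most the range of its entries. This is the starting point of the stock size problem [11]; see [12] for a recent distributional counterpart. Mao, Wang and Wang [13, Theorem 3.2] show that every unimodal density on $[0,2]$ with mean 1 is the law of a sum of two dependent standard uniform variables. For unimodal densities, our Lemma 4 is essentially a consequence of their theorem. We give a direct proof that needs monotonicity on one side only, and its first case adapts the classical perfect packing of decreasing densities [14]. For two-point workloads we use the balanced sequences of Hajek [15].

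These results concern a fixed list or an exact law. Here a new sample arrives in every iteration, and sampling errors make the workers drift apart. Our main technical step is a feedback rule that removes this drift without idling.

## 2 Important aspects of dispatching mini-batches

### 2.1 Modeling overlapped communication and computation

There are $N$ workers and $b$ buckets. Updating a bucket takes time $\theta>0$, and communicating it takes time $\gamma\ge0$ (written $\omega\gamma$ in [1]). Put $c=\gamma+\theta$.

The *duration* $p$ of a mini-batch includes its forward pass, its backward pass and its $b$ updates. A fraction $f_k>0$ of the computation time $p-b\theta$ comes directly before the $k$-th update, where $\sum_k f_k=1$. If the backward pass takes twice as long as the forward pass, as in [1], then $f_1=\frac13+\frac2{3b}$ and $f_k=\frac2{3b}$ for $k\ge2$.

In iteration $t$, worker $i$ runs a mini-batch of duration $p_i^{(t)}$ and has neighbors $\mathcal N_i^{(t)}\ni i$. Number its updates by $n=(t-1)b+k$ with $1\le k\le b$. The $n$-th update and communication end at times

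$$
\begin{aligned}
U_i(n)&=\theta+\max\big\{U_i(n-1)+f_k\,(p_i^{(t)}-b\theta),\ C_i(n-Sb)\big\},\\
C_i(n)&=\gamma+\max_{j\in\mathcal N_i^{(t)}}\max\big\{U_j(n),\ C_j(n-1)\big\},
\end{aligned}\tag{1}
$$

and both are zero for $n\le0$. With *lag* $S=1$, this is the model of [1, Appendix A.5]. We allow any integer $S\ge1$, which covers updates that use older messages. The *complete* topology has $\mathcal N_i^{(t)}=\{1,\dots,N\}$.

### 2.2 Choosing who runs which mini-batch

Each iteration brings $N$ mini-batches. All durations are i.i.d. with a law $\mu$ of mean $m$. The smallest and largest points of its support are $p_-<p_+<\infty$, and $R=p_+-p_-$.

**Assumption 1 (computation-bound training).** We have $c<p_-$, and $\gamma\le f_k(p_--b\theta)$ for every $k$.

A *dispatch rule* chooses, in every iteration, a bijection between the mini-batches and the workers. It may depend on $\mu$ and on all durations. It is *online* if it does not use durations from later iterations. The *blind* rule, used in [1], gives mini-batch $i$ to worker $i$. The per-iteration runtime of a rule is

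$$
r_N=\limsup_{T\to\infty}\frac{\mathbb E M_T}{T},\qquad M_t=\max_iU_i(tb),
$$

and $r_N^*$ is its infimum over all rules. Since $M_T$ is at least the average work per worker, $r_N^*\ge m$ on every topology. We call $r_N-m$ the *straggler overhead*.

For comparison, consider the All-Reduce model of [1] with the same $\gamma$. Under Assumption 1 only the last bucket's communication is exposed. Its runtime is therefore $\mathbb E\max_{j\le N}p_j+\gamma$ under every rule, where $p_1,\dots,p_N$ are i.i.d. with law $\mu$.

### 2.3 Preserving the global batch

Dispatch changes only the local model at which each gradient is evaluated. Consider decentralized SGD with lag one, step size $\alpha$ and a common starting point. Let the mixing matrix be symmetric and doubly stochastic, with second largest absolute eigenvalue $\lambda<1$. Suppose that each mini-batch loss $\ell(\cdot;\xi)$ is $L$-smooth with gradient norm at most $G$.

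Mixing contracts the root-mean-square consensus error by $\lambda$, and a gradient step adds at most $\alpha G$. The error thus never exceeds $\alpha G/(1-\lambda)$. Under every dispatch rule, the average model therefore satisfies

$$
\Big\|\bar x^{(t)}-\bar x^{(t-1)}+\frac\alpha N\sum_{j=1}^N\nabla\ell\big(\bar x^{(t-1)};\xi_j^{(t)}\big)\Big\|\le\frac{\alpha^2LG}{1-\lambda}.
$$

It follows mini-batch SGD on the original global batches, up to $O(\alpha^2)$ per step.

## 3 Runtime bounds and design insight

On the complete topology, a mini-batch of duration $p_+$ followed by one communication and update must fit into $S+1$ iterations. This suggests the threshold

$$
h=\frac{p_++c}{S+1}<p_+ .
$$

**Theorem 3.1.** *Let Assumption 1 hold.*

*(a) On the complete topology, for every $N$,*
$$r_N^*\ge\max\Big\{m,\ \frac{\mathbb E\max_{j\le N}p_j+c}{S+1}\Big\}.$$
*In particular, $\liminf_N r_N^*\ge\max\{m,h\}$.*

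*(b) On every topology and for every $N$, an online rule has $r_N\le\mathbb E\max\{p,h\}$, where $p\sim\mu$.*

*(c) On the complete topology, the blind rule has $r_N\to p_+$.*

The proof is in Appendix A. The rule in (b) counts each duration as at least $h$ and gives longer mini-batches to workers with smaller accumulated counts.

For example, let the computation time be normal with mean 1 and variance $0.0134$, truncated to $[0.5,1.5]$. These are the variance measured for translation and the truncation used in [1]. Take $S=1$, $b=7$ and $\gamma\le1/21$. Then $m-h\ge0.226$, and (b) bounds the overhead by $\mathbb E(h-p)^+<0.0012$ for every $N$. All-Reduce loses about $0.27$ to stragglers at $N=64$. On the complete topology, the overhead of the blind rule tends to $0.5$, although slowly.

## 4 Staggered dispatch and optimality

The bounds of Theorem 3.1 leave a gap whenever $h>p_-$. To close it, we keep the workers out of phase on purpose.

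An *$s$-cycle* is a finite list $z_1,\dots,z_K$ with sum zero whose partial sums lie in $[0,s]$. We extend it periodically and write $Z_u=z_1+\dots+z_u$. Algorithm 1 uses a cycle whose entries approximate the law of $p-m$. The workers form $K$ groups that follow this cycle with different offsets. The target finishing times use a slightly shrunken cycle, which leaves room to correct sampling errors of either sign.

> **Algorithm 1: Staggered dispatch in iteration $t$**
>
> 1. If the durations are far from the quantiles of $\mu$, dispatch arbitrarily, postpone all planned finishing times, and skip the remaining steps.
> 2. Sort the mini-batches, and give group $g$ a run of them with durations close to $m+z_{g+t}$.
> 3. Swap mini-batches of similar duration between groups, until the mean planned finishing time of each group $g$ is close to a common clock plus $(1-\tau)Z_{g+t}$.
> 4. Within each group, give longer mini-batches to earlier workers.

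Appendix B specifies the parameters and the swaps.

**Assumption 2.** The support of $\mu$ is the interval $[p_-,p_+]$. On at least one of $[p_-,m)$ and $(m,p_+]$, the law $\mu$ has a density that does not increase with the distance from $m$.

Every unimodal density qualifies: take the side opposite to a mode. The assumption also allows atoms or several modes on the other side.

**Theorem 4.1.** *Under Assumptions 1 and 2, on the complete topology,*

$$
\lim_{N\to\infty}r_N^*=\max\Big\{m,\ \frac{p_++c}{S+1}\Big\}.\tag{2}
$$

*Moreover:*

*(a) If $h\le p_-$, then $r_N^*=m$ for every $N$.*

*(b) If $p_-<h<m$, there are constants $C_1,C_2>0$, independent of $N$, such that $e^{-C_1N}\le r_N^*-m\le e^{-C_2N}$ for all large $N$.*

*All upper bounds are achieved by online rules and hold on every topology.*

The proof is in Appendix B.

For deterministic workloads in this regime, the best speedup over All-Reduce in [1, equation (3)] is $1+\gamma/m$. For random workloads on the complete topology, Theorem 3.1(c) shows that the speedup of the blind rule tends to $1+\gamma/p_+$. With $S=1$, Theorem 4.1 gives the optimal limiting speedup

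$$
\min\Big\{\frac{p_++\gamma}{m},\ \frac{2(p_++\gamma)}{p_++\gamma+\theta}\Big\}.
$$

This is always below 2, and it can be arbitrarily close to 2 even when communication is free. Formula (2) also gives the smallest lag at which the optimal overhead vanishes in the limit, namely $\lceil(p_++c)/m\rceil-1$.

## 5 General workloads and sparse topologies

Formula (2) can fail without Assumption 2. The next result gives the worst case.

**Theorem 5.1.** *Let Assumption 1 hold, with $S=1$ and the complete topology.*

*(a) For every $\mu$,*
$$\limsup_N r_N^*\le c+\frac{(p_+-c)^2}{2p_+-m-c}\le\frac43\max\{m,h\}.$$

*(b) If $\mu=(1-\rho)\delta_{p_-}+\rho\,\delta_{p_+}$ with $\rho\in(0,1)$ irrational, then*
$$\lim_N r_N^*=\sup_{k\ge1}\frac{c+kp_-+\lceil k\rho\rceil R}{k+1}.$$

*The upper bounds are achieved by online rules, and the factor $4/3$ cannot be reduced.*

These obstructions disappear when distant workers can be far out of phase. Call a sequence of topologies *layered* if there are maps $\psi_N:\{1,\dots,N\}\to\mathbb Z$ with two properties:

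- Workers that are ever neighbors have values differing by at most 1.
- The largest level set of $\psi_N$ has size $o(N)$.

For the one-peer ring, take the distance from worker 1. For the one-peer exponential graph, in the hypercube form drawn in [1], take the number of ones in the binary worker index. The same count on the node index works for the Alternating Exponential Ring, when nodes have fixed size and merge along hypercube edges.

**Theorem 5.2.** *Under Assumption 1, on every layered sequence of topologies, $r_N^*\to m$. Online rules achieve this limit.*

Both theorems are proved in Appendix C. When $h>m$, these sparse topologies are thus strictly faster than the complete one in the limit, even at the same communication time $\gamma$.

## 6 Conclusions

We have studied computation-bound overlapped training with known, bounded, i.i.d. mini-batch durations. In this setting, the assignment of mini-batches determines how straggler resilience scales. On the complete topology, blind dispatch eventually runs at the pace of the longest possible mini-batch. For unimodal workloads with lag one, optimal dispatch approaches the mean pace exactly when $p_++c\le2m$. On rings and hypercubes it always does.

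## A Runtime analysis

### A.1 Preliminaries

Let $Q$ be the left-continuous quantile function of $\mu$. Set $Q(v)=p_-$ for $v\le0$ and $Q(v)=p_+$ for $v\ge1$. The *spread* of a finite family of numbers is its maximum minus its minimum.

We use the DKW inequality [16]: the empirical distribution function of $N$ i.i.d. samples is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2N\varepsilon^2}$.

Let $\Delta=\min\{\theta,p_--c\}>0$. A *timetable* is a family of deadlines $D_i^{(t)}\ge0$, for $t\ge0$, that satisfies (T1) and at least one of (T2) and (T2′):

- **(T1)** $D_i^{(t)}-D_i^{(t-1)}\ge p_i^{(t)}$ for all $i$ and all $t\ge1$.
- **(T2)** $D_i^{(t+S)}\ge D_j^{(t)}+c$ for all $i,j,t$.
- **(T2′)** $|D_i^{(t)}-D_j^{(t)}|\le\Delta$ for all $t$ and all $i,j$ that are ever neighbors.

Deadlines are used only for dispatch and analysis. The workers always follow (1).

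### A.2 Technical lemmas

**Lemma 1** (timetables are met). *Under Assumption 1, every timetable satisfies $M_t\le\max_iD_i^{(t)}$.*

*Proof.* Put $F_k=f_1+\dots+f_k$. For $n=(t-1)b+k$ with $0\le k\le b$, define
$$V_i(n)=(1-F_k)D_i^{(t-1)}+F_kD_i^{(t)}+(k-bF_k)\theta .$$
Then $V_i(tb)=D_i^{(t)}$. For $k\ge1$, (T1) and Assumption 1 give
$$V_i(n)-V_i(n-1)\ge\theta+f_k(p_i^{(t)}-b\theta)\ge\theta+\gamma.\tag{3}$$

We show by induction that $U_i(n)\le V_i(n)$ and
$$
C_i(n)\le\begin{cases}\gamma+\max_jV_j(n)&\text{under (T2)},\\ \gamma+\Delta+V_i(n)&\text{under (T2′)}.\end{cases}\tag{4}
$$
Both claims hold at $n=0$.

For the bound on $U_i(n)$, it suffices by (3) to show $C_i(n-Sb)+\theta\le V_i(n)$. This is clear when $n\le Sb$, so let $n>Sb$. Under (T2), $V_i(n)-V_j(n-Sb)$ is a convex combination of two differences that are each at least $c$. Under (T2′), condition (T1) similarly gives $V_i(n)-V_i(n-Sb)\ge p_-\ge c+\Delta$. In both cases, (4) at $n-Sb$ gives the required inequality.

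Next, (3) and (4) bound $C_j(n-1)$ by $\max_{j'}V_{j'}(n)$ under (T2), and by $V_j(n)$ under (T2′). Substituting into (1) gives (4) at $n$. ∎

**Lemma 2** (critical paths). *On the complete topology, for $t\ge1$ and $k\ge1$, we have $U_i((t+S)b)\ge M_t+c$ for every $i$, and*
$$M_{t+S+k}\ge M_t+c+\max_i\sum_{u=1}^kp_i^{(t+S+u)}.$$
*If the last maximum has expectation at least $x$ for every $t$, then $r_N\ge(c+x)/(S+k)$.*

*Proof.* By (1), $U_i((t+S)b)\ge C_i(tb)+\theta\ge M_t+c$. Each later iteration adds at least its duration to $U_i$. For the last claim, take expectations and iterate. ∎

**Lemma 3** (opposite sorting keeps the spread). *If $x_1\le\dots\le x_n$ and $y_1\ge\dots\ge y_n$ each have spread at most $d$, then so do the sums $x_i+y_i$.*

*Proof.* For $i>j$, we have $x_i-x_j\in[0,d]$ and $y_i-y_j\in[-d,0]$. ∎

### A.3 Main proof of Theorem 3.1

(a) Apply Lemma 2 with $k=1$, and use $\mathbb E\max_{j\le N}p_j\to p_+$.

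(b) Let $D_i^{(t)}=\sum_{u\le t}\max\{p_i^{(u)},h\}$, and give longer mini-batches to workers with smaller $D_i^{(t-1)}$. By Lemma 3, the deadlines always have spread at most $p_+-h=Sh-c$. Hence
$$D_i^{(t+S)}\ge D_i^{(t)}+Sh\ge D_j^{(t)}+c,$$
which is (T2). The average deadline has expectation $t\,\mathbb E\max\{p,h\}$, so Lemma 1 gives the claim.

(c) The timetable $D_i^{(t)}=tp_+$ gives $r_N\le p_+$. Under the blind rule, the $N$ sums in Lemma 2 are i.i.d., so their expected maximum tends to $kp_+$. Thus $\liminf_Nr_N\ge(c+kp_+)/(S+k)$ for every $k$. Let $k\to\infty$. ∎

## B Proof of Theorem 4.1

### B.1 Technical lemmas

Let $\nu$ be the law of $p-m$, and put $s=\max\{m-p_-,\,p_+-m\}$. Under Assumption 2 the support is an interval, so $Q$ is uniformly continuous.

**Lemma 4** (narrow cycles exist). *Under Assumption 2, for every $\delta>0$ there is an $s$-cycle with entries in $\operatorname{supp}\nu$ whose empirical quantile function is uniformly within $\delta$ of $Q-m$.*

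*Proof.* Let $\mathcal K$ be the weakly closed convex cone generated by the counting measures of $s$-cycles with entries in $\operatorname{supp}\nu$. It contains all mixtures of its elements that have finite mass.

It suffices to show $\nu\in\mathcal K$. Indeed, a concatenation of $s$-cycles is an $s$-cycle. By taking rational coefficients, we then obtain $\nu$ as a weak limit of empirical laws of $s$-cycles. Their quantile functions are monotone, take values in $\operatorname{supp}\nu$, and converge on $(0,1)$ to the continuous function $Q-m$. The convergence is therefore uniform.

Reversing and negating an $s$-cycle gives an $s$-cycle. We may thus assume that the monotone side is the negative one. The restriction of $\nu$ to that side is $\int\mathrm{Leb}_{[-v,0]}\,d\chi(v)$ for some measure $\chi$ on $(0,m-p_-]$. Let $\nu_+$ be the restriction to the positive side. Since $\nu$ has mean zero,
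$$A:=\int a\,d\nu_+(a)=\int\frac{v^2}2\,d\chi(v)>0.$$
Writing $\nu_{v,a}=\mathrm{Leb}_{[-v,0]}+\frac{v^2}{2a}\delta_a$, we obtain
$$\nu=\nu(\{0\})\,\delta_0+\frac1A\iint a\,\nu_{v,a}\,d\nu_+(a)\,d\chi(v).$$
The list $(0)$ is a cycle. It remains to show $\nu_{v,a}\in\mathcal K$ for $0<v\le m-p_-$ and $0<a\le p_+-m$.

*Case $v\le a$.* Put $k=\lfloor a/v\rfloor$, $w=a/k$ and $v'=w-v$. Since $v>a/(k+1)$,
$$0\le v'<\frac a{k(k+1)}<v.$$
For $x\in[v',v]$, take the entry $a$ followed by $k$ copies of the pair $(-x,-(w-x))$. This list has sum zero and partial sums in $[0,a]$. Integrating its counting measure against $dx/(2k)$ gives $\nu_{v,a}-\nu_{v',a}\in\mathcal K$.

If $v'>0$, repeat with $v'$ in place of $v$. The integer $k$ at least doubles each time, so the remainder tends to zero. Hence $\nu_{v,a}\in\mathcal K$.

*Case $v>a$.* Put $k=\lceil v/a\rceil\ge2$, $w=ka$ and $v'=w-v\in[0,a)$. For $x\in[v',w/2]$, take the list
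$$(\underbrace{a,\dots,a}_{k-1},\ -x,\ a,\ -(w-x)).$$
Its partial sums rise to $(k-1)a<v$, fall to $(k-1)a-x\ge0$, rise to $w-x\le v$, and return to zero. Integrating against $dx$ gives $\nu_{v,a}-\nu_{v',a}\in\mathcal K$. The remainder $\nu_{v',a}$ is zero or is covered by the first case. ∎

**Lemma 5** (feedback removes sampling errors). *Let Assumptions 1 and 2 hold, and let $h<m$. There is $\varepsilon>0$ such that, for all large $N$, an online rule has a timetable satisfying (T1), (T2) and*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\max_iD_i^{(T)}\le m+2(p_++2R)e^{-2N\varepsilon^2}.$$

*Proof.* **Parameters.** The inequalities $c<p_-$ and $h<m$ give $s<Sm-c$. With $A=\mathbb E(p-m)^+$, choose $\eta>0$ such that
$$s+(50+S)\eta\le Sm-c,\qquad 11\eta\le A.\tag{5}$$
A *block* is an interval $[4j\eta,(4j+1)\eta]$, with $j\in\mathbb Z$, that is contained in $\operatorname{supp}\nu$. Let $\kappa>0$ be the smallest $\nu$-mass of the middle third of a block. Put
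$$\tau=\frac{\eta\kappa}{12R}<1,\qquad\delta=\frac{\tau\eta}9.$$
Take the cycle $z_1,\dots,z_K$ of Lemma 4 for this $\delta$. Every block contains at least $\kappa K$ of its entries. None of these choices depends on $N$.

Split the workers into $K$ groups of sizes $N_g\in\{N_0,N_0+1\}$, where $N_0=\lfloor N/K\rfloor$. We maintain deadlines and a clock $\Lambda_t$ with three properties:

- **(I1)** The deadlines $D_i^{(t)}$ within each group have spread at most $24\eta$.
- **(I2)** The mean deadline of group $g$ is within $\delta$ of $\Lambda_t+(1-\tau)Z_{g+t}$.
- **(I3)** $\Lambda_t-\Lambda_{t-1}\ge m-\eta$ for $t\ge1$.

Initially, $\Lambda_0=0$ and every deadline in group $g$ equals $(1-\tau)Z_g$. Now fix $t\ge1$ and write $\zeta_g=z_{g+t}$.

**Bad iterations.** Call the iteration *good* if, for every $j$, its $j$-th smallest duration is within $\delta$ of $Q(j/N)$. Choose $\varepsilon$ so that $Q$ varies by at most $\delta$ on intervals of length $\varepsilon$. By DKW, an iteration is bad with probability at most $2e^{-2N\varepsilon^2}$.

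In a bad iteration, dispatch arbitrarily. Add $p_++R$ to the clock, and add $p_++R+(1-\tau)\zeta_g$ to every deadline in group $g$. Since $|\zeta_g|\le R$, this preserves (T1) and (I1)–(I3).

The next five steps treat a good iteration.

**Step 1: sorted assignment.** Order the groups by $\zeta_g$, and hand out the sorted mini-batches in consecutive runs. The $k$-th group in this order receives ranks $j$ with $j/N$ within $K/N$ of $[(k-1)/K,k/K]$. For large $N$, every duration given to group $g$ is therefore within $3\delta$ of $m+\zeta_g$.

Define the *excess* $x_g$ of group $g$ as the sum of its old deadlines and its assigned durations, minus $N_g(\Lambda_t+(1-\tau)Z_{g+t})$. Choose $\Lambda_t$ so that $\sum_gx_g=0$. By (I2) at time $t-1$,
$$\big|x_g/N_g-\tau\zeta_g-(\Lambda_{t-1}+m-\Lambda_t)\big|\le4\delta.$$
Since $\sum_g\zeta_g=0$, we have $|\sum_gN_g\zeta_g|\le KR\le\delta N$ for large $N$. Averaging with weights $N_g/N$ gives $|\Lambda_t-\Lambda_{t-1}-m|\le5\delta$. This proves (I3), and also
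$$|x_g-\tau N_g\zeta_g|\le9\delta N_g=\tau\eta N_g.\tag{6}$$

**Step 2: matching surpluses to deficits.** By (6), groups with $\zeta_g\ge3\eta$ have a surplus $x_g>0$, and groups with $\zeta_g\le-3\eta$ have a deficit. The remaining *middle* groups have total absolute excess at most $4\tau\eta N$.

For large $N$, $\sum_gN_g\zeta_g^+\ge N_0K(A-\delta)\ge(A-\eta)N$. The groups with $\zeta_g\ge6\eta$ thus have total surplus at least
$$\tau\sum_{g:\,\zeta_g\ge6\eta}N_g(\zeta_g-\eta)\ \ge\ \tau\sum_gN_g(\zeta_g^+-6\eta)\ \ge\ \tau(A-7\eta)N\ \ge\ 4\tau\eta N.$$
In the same way, the groups with $\zeta_g\le-6\eta$ have total deficit at least $4\tau\eta N$.

Fill the middle deficits from the former groups, and send the middle surpluses to the latter. Match the remaining surpluses and deficits arbitrarily. Every transfer now goes from a group $g$ to a group $g'$ with $\zeta_g-\zeta_{g'}\ge3\eta$.

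**Step 3: routing in short hops.** Relay each transfer downward through all blocks contained in $[\zeta_{g'}+3\eta,\ \zeta_g-3\eta]$. In each block, divide it equally among the groups whose $\zeta$-value lies in that block.

Every hop lowers $\zeta$ by at least $3\eta$. A hop between consecutive blocks lowers it by at most $5\eta$, and a first or last hop by at most $8\eta$. If no block is used, then $\zeta_g-\zeta_{g'}\le11\eta$, because every closed subinterval of the support of length $5\eta$ contains a block.

We obtain a flow $\varphi_{gg'}\ge0$ with net outflow $x_g$ at each group $g$. It is supported on pairs with $3\eta\le\zeta_g-\zeta_{g'}\le11\eta$.

By (6), $|x_g|\le4\tau RN_0$, so all transfers together amount to at most $4\tau RN_0K$. A group relays at most a fraction $1/(\kappa K)$ of this total. Its inflow plus outflow is therefore at most
$$4\tau RN_0\,(1+2/\kappa)\le\eta N_0.\tag{7}$$

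**Step 4: realizing the flow by swaps.** For each pair with $\varphi_{gg'}>0$, repeatedly swap a mini-batch of $g$ with one of $g'$. Use only mini-batches that have not yet been swapped, and stop once the work moved reaches $\varphi_{gg'}$.

Each swap moves at least $3\eta-6\delta\ge2\eta$ and at most $R$. The pair therefore needs at most $\varphi_{gg'}/(2\eta)+1$ swaps. By (7), a group takes part in at most $N_0/2+K\le N_0$ swaps for large $N$, so it never runs out of mini-batches.

Each pair overshoots by at most $R$. Every remaining excess is thus at most $KR\le\delta N_0$ in absolute value.

**Step 5: dispatch within groups.** All durations now held by group $g$ are within $11\eta+3\delta\le12\eta$ of $m+\zeta_g$. Give longer ones to workers with earlier deadlines, and set $D_i^{(t)}=D_i^{(t-1)}+p_i^{(t)}$. This gives (T1). Lemma 3 gives (I1), and Step 4 gives (I2).

**Conclusion.** By (I1) and (I2), $D_i^{(t)}-\Lambda_t\in[-25\eta,\ s+25\eta]$. Together with (I3) and (5), this gives
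$$D_i^{(t+S)}-D_j^{(t)}\ge S(m-\eta)-s-50\eta\ge c,$$
which is (T2).

The average deadline grows by the average duration in a good iteration, and by at most $p_++2R$ in a bad one. The spread of all deadlines stays bounded. Taking expectations completes the proof. ∎

### B.2 Main proof of Theorem 4.1

Part (a) follows from Theorem 3.1(b). The upper bound in (b) follows from Lemmas 1 and 5.

**The limit.** The lower bound in (2) is Theorem 3.1(a). For the upper bound, fix $r$ with $\max\{m,h\}<r<p_+$. Replace each duration $p$ by
$$\tilde p=p+\frac{r-m}{p_+-m}(p_+-p)\ge p.$$
This map is increasing and affine. The new law therefore satisfies Assumptions 1 and 2, has the same $p_+$, and has mean $r>h$. Lemma 5 gives a timetable for the durations $\tilde p$, which is also a timetable for the true durations. By Lemma 1, $\limsup_Nr_N^*\le r$. Let $r$ decrease to $\max\{m,h\}$.

**The exponential lower bound.** Let $h>p_-$ and $\varepsilon=(h-p_-)/3$. Call a duration *short* if it is at most $p_-+\varepsilon=h-2\varepsilon$, and *long* if it is at least $p_+-\varepsilon$. Both events have probability at least some $q>0$. Choose an integer $k$ with $k(S+1)\varepsilon\ge Sh+1$. Put $w=k(S+1)+S$, and let $N>w$.

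Fix $t\ge1$. With probability at least $q^{Nw}$, each of the iterations $t+1,\dots,t+w$ has one long mini-batch and $N-1$ short ones. On this event, Lemma 2 gives, for every rule and every worker,
$$U_i((t+w)b)\ge M_{t+k(S+1)}\ge M_t+k(c+p_+-\varepsilon)\ge U_i(tb)+k(S+1)(h-\varepsilon).$$

Since $N>w$, some worker receives only short mini-batches in these iterations. It works for at most $w(h-2\varepsilon)$, so it idles for at least $k(S+1)\varepsilon-Sh\ge1$.

The time $M_T$ is at least the average work plus the average idle time. Summing over disjoint windows gives $r_N\ge m+q^{Nw}/(Nw)$. This proves the lower bound in (b). ∎

## C Proofs of Theorems 5.1 and 5.2

### C.1 Technical lemmas

A list $y_1,\dots,y_K\in[p_-,p_+]$ is a *cover* if, for some $\varepsilon>0$,
$$\tfrac1K\#\{k:y_k\ge x\}\ge\mu([x,\infty))+\varepsilon\qquad\text{for all }x\in(\min y,\ p_+].$$
We extend covers periodically and write $\bar y$ for the mean. Reordering a cover, or raising its entries within $[p_-,p_+]$, gives another cover.

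**Lemma 6** (covers accommodate the sample).

*(a) There are covers with $\bar y$ arbitrarily close to $m$.*

*(b) Fix a cover. Give the $N$ workers deterministic allowances, all at least $\min y$, whose empirical distribution function is uniformly within $\varepsilon/2$ of that of $y$. With probability at least $1-2e^{-N\varepsilon^2/2}$, the mini-batches of an iteration can be dispatched so that no duration exceeds its worker's allowance.*

*Proof.* (a) Take $y_k=Q((k+1)/K)$. Then $\bar y\to m$ as $K\to\infty$. For $x\in(y_1,p_+]$, let $j\ge1$ be the number of entries below $x$. Since $Q((j+1)/K)<x$, we have $\mu([x,\infty))\le1-(j+1)/K$. So $\varepsilon=1/K$ works.

(b) Matching in sorted order succeeds if, for every $x$, at least as many allowances as durations are $\ge x$. This is automatic for $x\le\min y$ and for $x>p_+$. For the remaining $x$, it follows from DKW. ∎

When the matching in (b) fails, we dispatch arbitrarily. Let $B_t$ be the number of failures up to iteration $t$.

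**Lemma 7** (periodic dispatch). *Let Assumption 1 hold, with $S=1$, and let $r\ge c$. Suppose that, for every $k\ge1$, any $k$ consecutive terms of a cover sum to at most $(k+1)r-c$. Then online rules achieve $\limsup_Nr_N\le r$.*

*Proof.* Define
$$X_u=\sup_{k\ge0}\,(y_{u-k+1}+\dots+y_u-kr).$$
Then $X_u\in[0,r-c]$ and $X_u\ge X_{u-1}+y_u-r$.

Give worker $i$ the allowance $y_{i+t}$ in iteration $t$. The deadlines $D_i^{(t)}=tr+X_{i+t}+p_+B_t$ satisfy (T1) and (T2). Apply Lemmas 6(b) and 1. ∎

### C.2 Main proof of Theorem 5.1

(a) Take a cover $y$, and put
$$P=p_+-c,\qquad x=\frac{\bar y-c}{P}\in(0,1],\qquad d=\frac P{2-x}\le P,\qquad r=c+d.$$
Raise each entry to $y_k'=\max\{y_k,\,p_+-d\}$. Then
$$p_+-y_k'=\min\{p_+-y_k,\,d\}\ge\frac dP\,(p_+-y_k).$$
The mean of $y'$ is thus at most $p_+-d(1-x)=r$. Raise entries further, up to $p_+$, until the mean equals $r$.

The numbers $y_k'-r$ now have sum zero and lie in an interval $J\ni0$ of length $d$. Order them by appending a nonnegative one whenever the current sum is at most zero, and a negative one otherwise. All partial sums stay in $J$. Any $k$ consecutive terms of the reordered cover therefore sum to at most $kr+d=(k+1)r-c$.

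Applying Lemma 7 and letting $\bar y\to m$ proves the first inequality. The second follows from $h=c+P/2$ and
$$\frac1{2-x}\le\frac43\max\Big\{x,\frac12\Big\}\qquad(0\le x\le1).$$

(b) Denote the supremum by $r_0$. Letting $k\to\infty$ shows that $r_0\ge m$.

For the lower bound, fix $k$. Since $k\rho$ is not an integer, $k$ consecutive iterations contain more than $N\lfloor k\rho\rfloor$ mini-batches of duration $p_+$, with probability tending to one. Some worker then receives at least $\lceil k\rho\rceil$ of them. Lemma 2, applied for every $k$, gives $\liminf_Nr_N^*\ge r_0$.

For the upper bound, fix $r>r_0$. Take a rational $\rho'\in(\rho,1)$ with $p_-+\rho'R\le(m+r)/2$. The periodic sequence
$$y_u=p_-+R\big(\lfloor u\rho'\rfloor-\lfloor(u-1)\rho'\rfloor\big)$$
is a cover. Any $k$ consecutive terms sum to at most $kp_-+\lceil k\rho'\rceil R$.

This sum is at most $k(m+r)/2+R$. It is therefore at most $(k+1)r-c$ for all $k\ge k_0$, where $k_0$ does not depend on $\rho'$. Now choose $\rho'$ so close to $\rho$ that $\lceil k\rho'\rceil=\lceil k\rho\rceil$ for all $k<k_0$. For these $k$, the same bound follows from $r>r_0$. Lemma 7 completes the proof of (b).

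For sharpness, take an irrational $\rho>1/2$. The term $k=2$ gives $r_0\ge(c+2p_+)/3$. Let $\rho\downarrow1/2$ and $p_+\to\infty$, with the other parameters fixed. Then $\max\{m,h\}/p_+\to1/2$, so the ratio $r_0/\max\{m,h\}$ tends to $4/3$. ∎

### C.3 Main proof of Theorem 5.2

Fix a cover $y$ of length $K$, and put $Y_g(t)=\sum_{u=1}^ty_{g+u}$. Then
$$|Y_{g+1}(t)-Y_g(t)|=|y_{g+t+1}-y_{g+1}|\le R.$$

Let $w=\lceil R/\Delta\rceil$. For $1\le g<K$, let $v_g$ be the $g/K$-quantile of the values $\psi_N(i)$. Each band $[v_g,v_g+w]$ contains $o(N)$ workers. For large $N$, the bands are therefore disjoint, and they separate the other workers into $K$ groups of size $N/K+o(N)$.

A worker in group $g$ gets the deadline $Y_g(t)+p_+B_t$. A worker with $\psi_N(i)=v_g+\beta w$, where $0\le\beta\le1$, gets the deadline
$$(1-\beta)Y_g(t)+\beta Y_{g+1}(t)+p_+B_t.$$
Deadlines of neighbors differ by at most $R/w\le\Delta$, which is (T2′).

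Let each worker's allowance be the increment of its deadline without the term $p_+B_t$. All allowances are at least $\min y$. Their empirical distribution function is within $o(1)$ of that of $y$, uniformly in $t$. Dispatching as in Lemma 6(b) gives (T1), with a failure probability that tends to zero.

Lemma 1 now gives $\limsup_Nr_N\le\bar y$. By Lemma 6(a), $\bar y$ can be taken arbitrarily close to $m$. ∎

## D Discussion and Limitation

All results concern the runtime model (1) in the computation-bound regime, and we report no cluster experiments. The constants in Lemma 5 are not optimized and may require very large $N$. Theorem 3.1(b) is the upper bound that applies to small clusters. At the boundary $h=m$, we determine the limit but not the rate.

Dispatch acts only on the predictable part of the computation time. Unpredictable system noise can be handled by applying the rules to known upper bounds on the durations, provided these bounds satisfy our assumptions. The lower bounds assume indivisible mini-batches and fixed global batches, so they do not limit methods that repack samples.

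Finally, dispatch correlates a worker's next mini-batch with its history. Section 2.3 controls the effect on SGD. The analysis of decentralized Adam in [1] assumes conditionally unbiased gradients at each worker, and we do not claim that it carries over.
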